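# Radial Multipliers and Ridgelet Reconstruction in the Plane are Decided by a Size Condition for $1<p<4/3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the tempered activation functions for which the ridgelet reconstruction formula, with hidden weights restricted to growing balls, converges in $L^p(\mathbb R^m)$. The result holds for $1\le p<p_m$, where $p_2=4/3$ and $p_m=2(m+1)/(m+3)$ for $m\ge3$. The criterion is the finiteness of a one-dimensional weighted integral. Since the reconstruction operator is a radial Fourier multiplier, the main task is to characterize such multipliers. We prove that for $1<p<p_m$, a radial multiplier is bounded on $L^p$ if and only if the kernels of its rescaled dyadic pieces are uniformly bounded in $L^p$. For $m=2$ this is the whole radial multiplier conjecture. For $m\ge3$ it covers part of the conjectured range, and more than was previously known. The proof removes the $\varepsilon$-loss from the frequency-localized local smoothing estimates of Guth–Wang–Zhang and Bourgain–Demeter, above their critical exponents, by means of a new bound for tangencies of spheres.

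## 1 Introduction

Let $\eta\in\mathcal S'(\mathbb R)$ be an activation function, let $\psi\in\mathcal S(\mathbb R)$, and let $m\ge2$. The *ridgelet transform*
$$\mathscr R_\psi f(a,b):=\int_{\mathbb R^m}f(x)\overline{\psi(a\cdot x-b)}\,|a|\,dx$$
assigns an output weight to each neuron $\eta(a\cdot x-b)$. For $f\in\mathcal S(\mathbb R^m)$, the neurons with $|a|\le\lambda$ form the network
$$S_\lambda f(x):=\int_{|a|\le\lambda}\int_{\mathbb R}\mathscr R_\psi f(a,b)\,\eta(a\cdot x-b)\,\frac{db\,da}{|a|},$$
where the inner integral is the action of $\eta$. We say that $\eta$ *reconstructs* $L^p(\mathbb R^m)$ if, for some $\psi$, every $S_\lambda$ extends boundedly to $L^p$ and $S_\lambda f\to f$ in $L^p$ as $\lambda\to\infty$ for every $f\in L^p$.

Which activation functions have this property? Let $\kappa_{\psi,\eta}$ be the even part of $\overline{\widetilde\psi}*\eta$, where $\widetilde\psi(z)=\psi(-z)$, and put
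$$p_2:=\frac43,\qquad p_m:=\frac{2(m+1)}{m+3}\quad(m\ge3).$$
We show that for $1\le p<p_m$, $\eta$ reconstructs $L^p(\mathbb R^m)$ if and only if some $\psi\in\mathcal S(\mathbb R)$ satisfies
$$0<\int_{\mathbb R}|\kappa_{\psi,\eta}(z)|^p(1+|z|)^{\gamma}\,dz<\infty,\qquad \gamma:=m-1-\frac{(m+1)p}{2}.\tag{1}$$

### 1.1 Activation Functions and Reconstruction Formulas

For continuous activations, density on compact sets holds exactly when $\eta$ is not a polynomial [6]. The ridgelet transform of Murata [2], Candès [3] and Rubin [4] replaces density by a formula. Sonoda and Murata [1] extended it to Lizorkin distributions such as the ReLU. They studied reconstruction for $f,\widehat f\in L^1$ and, under an additional hypothesis, for $f\in L^2$. Sufficient conditions in other spaces, based on approximate identities, are given in [4, 5].

The admissibility condition of [1] does not decide $L^p$ convergence. For example, $\cos z$ is admissible, but its $S_\lambda$ is a multiple of the ball multiplier, which is unbounded for $p\ne2$ [7]. In general $S_\lambda$ is a radial multiplier, and it can be very rough.

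### 1.2 Radial Multipliers and the Wave Equation

If a radial multiplier is bounded on $L^p$, then the kernels of its rescaled dyadic pieces are bounded in $L^p$. The *radial multiplier conjecture* asserts the converse for $1<p<2m/(m+1)$. Garrigós and Seeger [8] proved it for radial inputs. For general inputs, the best results known to us are those of Heo, Nazarov and Seeger [9] and Cladek [10], listed in Table 1. Cladek's results concern multipliers with compact support away from the origin.

**Table 1.** Upper ends of the ranges of $p$.

| $m$ | earlier work | this paper | conjecture |
|---|---|---|---|
| $2$ | none | $4/3$ | $4/3$ |
| $3$ | $13/12$, restricted strong type [10] | $4/3$ | $3/2$ |
| $4$ | $6/5$ [9], $36/29$ [10] | $10/7$ | $8/5$ |
| $\ge5$ | $\frac{2(m-1)}{m+1}$ [9] | $\frac{2(m+1)}{m+3}$ | $\frac{2m}{m+1}$ |

As in [9], the problem reduces to a local smoothing estimate for the wave equation with no loss, over all times at once. The estimates of Bourgain and Demeter [11] and Guth, Wang and Zhang [12] lose an arbitrarily small power. Tao [14] removed such losses in restriction theory by a decomposition into sparse balls. The level sets that occur here can be one-dimensional at all large scales, so we use a different argument.

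### 1.3 Tangencies of Spheres

Two spherical waves are almost orthogonal except where the spheres are tangent. In the plane, Wolff's tangency bound [13], which has exponent $3/2$, is exactly critical for our purpose. Maldague and Ortiz [16] improved it for well-spaced circles. We obtain a power saving at the critical cardinality without any spacing hypothesis. The proof iterates a projection estimate, whose frequency decomposition follows the idea of Gan, Guo, Guth, Harris, Maldague and Wang [17]. For $m=3$ we use a counting argument in the manner of Kolasa and Wolff [15].

### 1.4 Our Goal

We prove the tangency bound (Theorem 4.1), the lossless wave estimate (Theorem 5.1), the multiplier theorem (Theorem 5.3), and the criterion (1) (Theorem 6.1). Apart from textbook harmonic analysis [20], the only results used without proof are those in §2.3.

## 2 Preliminaries

### 2.1 Notations

We write $\widehat f(\xi)=\int f(x)e^{-ix\cdot\xi}dx$. The inverse transform is $\mathcal F^{-1}$ on $\mathbb R^m$ and $\check{\ }$ on $\mathbb R$. The multiplier operator with symbol $\alpha$ is $\alpha(D)$. The exponents $\varepsilon>0$ and $N$ in estimates are arbitrary, and constants in $\lesssim$ may depend on them. Put
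$$\langle r\rangle:=1+|r|,\qquad w_p(r):=\langle r\rangle^{(m-1)(1-p/2)}.$$
The exponent conjugate to $p_m$ is $q_m$. Thus $q_2=4$, and $q_m=2(m+1)/(m-1)$ for $m\ge3$.

Fix $\chi\in C_c^\infty((1/4,4))$ with $0\le\chi\le1$ and $\chi=1$ on $[1/2,2]$. Define
$$Uf(y,r):=e^{ir|D|}\chi(|D|)f(y).$$

### 2.2 Planks and Wave Kernels

For a scale $\ell\ge1$, let $\Theta_\ell$ be a maximal $\ell^{-1/2}$-separated subset of $\mathbb S^{m-1}$. Its cardinality is comparable to
$$n:=\ell^{(m-1)/2}.$$
For $z=(y,r)\in\mathbb R^{m+1}$ and $\theta\in\mathbb S^{m-1}$, let $y^\perp$ be the component of $y$ orthogonal to $\theta$, and put
$$\|z\|_{\theta,\ell}:=|y\cdot\theta+r|+\ell^{-1/2}|y^\perp|+\ell^{-1}|r|.$$
The unit ball of this norm is a *plank*. The norm decreases with $\ell$, and it changes by a bounded factor when $\theta$ moves by $O(\ell^{-1/2})$.

We regard $\zeta=(v,t)$, $t\ge\ell$, as the sphere with center $v$ and radius $t$, and put
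$$d_{\theta,\ell}(x;\zeta):=\big||x-v|-t\big|+\sqrt\ell\,|x-v-t\theta|/t.$$
For $T\ge1$, the set where $d_{\theta,\ell}\le T$ has measure $O(T^mt^{m-1}/n)$.

A function $\alpha$ is *$(\theta,\ell)$-adapted* if it is supported where $1/8\le|\xi|\le8$ and $|\xi/|\xi|-\theta|\lesssim\ell^{-1/2}$, and if $|\partial_\theta^i\partial_\perp^\nu\alpha|\lesssim\ell^{|\nu|/2}$ for all $i,\nu$. Write
$$I_\alpha(y,r):=\int\alpha(\xi)e^{i(y\cdot\xi+r|\xi|)}d\xi.$$
The next lemma is standard; compare [18].

**Lemma 2.1.** *If $\alpha$ is $(\theta,\ell)$-adapted, then*
$$|I_\alpha(z)|\lesssim n^{-1}(1+|r|/\ell)^N(1+\|z\|_{\theta,\ell})^{-N},\tag{2}$$
$$|I_\alpha(x-v,-t)|\lesssim t^{-(m-1)/2}(1+d_{\theta,\ell}(x;\zeta))^{-N}\qquad(t\ge\ell).\tag{3}$$

*Proof.* Rescale the support to unit size. The phase $r(|\xi|-\theta\cdot\xi)$ then has derivatives $O(|r|/\ell)$, and integration by parts gives (2).

For (3), split $\alpha$ into $(\omega,t)$-adapted pieces with $\omega\in\Theta_t$. Put $e=x-v-t\omega$ and $D_\omega=1+|e\cdot\omega|+|e|/\sqrt t$. By (2), each piece contributes $O(t^{-(m-1)/2}D_\omega^{-N})$. The identity $|x-v|^2-t^2=2t\,e\cdot\omega+|e|^2$ gives $d_{\theta,\ell}\lesssim D_\omega^2$. Finally, $\sum_\omega D_\omega^{-m}\lesssim1$. ∎

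Taking $\ell=1$, every fixed smooth $\alpha$ supported in $1/8\le|\xi|\le8$ satisfies
$$|I_\alpha(y,r)|\lesssim\langle r\rangle^{-(m-1)/2}\langle|y|-|r|\rangle^{-N}.\tag{4}$$

### 2.3 Decoupling and Local Smoothing

Let $V=\sum_{\theta\in\Theta_\ell}V_\theta$ on $\mathbb R^{m+1}$. Assume that $\widehat{V_\theta}$ is supported within $O(1/\ell)$ of
$$\{(\xi,|\xi|):|\xi|\approx1,\ |\xi/|\xi|-\theta|\lesssim\ell^{-1/2}\}.$$

**Decoupling** [11, Th. 1.2]. For $q=2(m+1)/(m-1)$,
$$\|V\|_q\lesssim\ell^\varepsilon\Big(\sum_\theta\|V_\theta\|_q^2\Big)^{1/2}\lesssim\ell^\varepsilon n^{\frac12-\frac1q}\Big(\sum_\theta\|V_\theta\|_q^q\Big)^{1/q}.\tag{5}$$

**Wave envelope estimate** [12, Th. 1.3]. Let $m=2$. For each dyadic $s\in[\ell^{-1/2},1]$, divide $\mathbb S^1$ into arcs $\tau$ of length about $s$. If $\omega$ is the center of $\tau$, tile $\mathbb R^3$ by translates $B$ of $\{|y\cdot\omega+r|\le\ell s^2,\ |y^\perp|\le\ell s,\ |r|\le\ell\}$. Then
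$$\|V\|_4^4\lesssim\ell^\varepsilon\sum_{s,\tau,B}|B|^{-1}\Big(\int_B\sum_{\theta\in\tau}|V_\theta|^2\Big)^2.\tag{6}$$
As usual, the fixed constants and bounded overlaps allowed here are handled by splitting into boundedly many pieces.

**Local smoothing with loss** ([12, Th. 1.2] for $m=2$; [11, 13] for $m\ge3$). In rescaled form,
$$\iint|Uf|^{q_m}w_{q_m}(r)\langle r\rangle^{-\varepsilon}\,dy\,dr\lesssim\|f\|_{q_m}^{q_m}.\tag{7}$$

A function $F$ with spectrum in a fixed ball satisfies $|F|^q\lesssim|F|^q*\langle\cdot\rangle^{-N}$. We use this to bound sums over $1$-separated sets by integrals.

## 3 Ridgelet Reconstruction as a Radial Multiplier

**Proposition 3.1.** *Let $\kappa=\kappa_{\psi,\eta}$ and $G(x)=\int_{|a|\le1}\kappa(a\cdot x)\,da$. Then $S_\lambda f=f*\lambda^mG(\lambda\,\cdot)$, and for $\varphi\in\mathcal S(\mathbb R^m)$,*
$$\langle\widehat G,\varphi\rangle=(2\pi)^{m-1}\Big\langle\widehat\kappa(\tau),\int_{|a|\le1}\varphi(\tau a)\,da\Big\rangle.\tag{8}$$
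*Away from the origin, $\widehat G=M(|\xi|)$ for a distribution $M$ on $(0,\infty)$ with*
$$M'(\tau)=-2(2\pi)^{m-1}\tau^{-m}\widehat\kappa(\tau).\tag{9}$$

*Proof.* Integration in $b$ gives $\int f(y)(\overline{\widetilde\psi}*\eta)(a\cdot(x-y))\,dy$. The odd part cancels on integration in $a$. Fourier inversion of $\kappa$ gives (8). The pairing is defined because the transform $\overline{\widehat\psi}\,\widehat\eta$ of the convolution contains a Schwartz factor.

For $\Phi\in C_c^\infty((0,\infty))$, insert $\varphi(\xi)=\Phi'(|\xi|)|\xi|^{1-m}/|\mathbb S^{m-1}|$. Then (8) reads $\langle M,\Phi'\rangle=2(2\pi)^{m-1}\langle\widehat\kappa,\tau^{-m}\Phi\rangle$, which is (9). ∎

The following estimate is essentially in [8].

**Proposition 3.2.** *Let $1\le p\le2$, and let $M$ be bounded and supported in $[1/2,2]$. Then*
$$\|\check M\|_{L^p(w_p)}\lesssim\|\mathcal F^{-1}[M(|\cdot|)]\|_{L^p(\mathbb R^m)}.$$

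*Proof.* Let $G=\mathcal F^{-1}[M(|\cdot|)]$ and $\alpha(\xi)=\chi(|\xi|)|\xi|^{1-m}$. Polar coordinates give $\check M(r)=c\int G(x)I_\alpha(-x,-r)\,dx$. By (4) and Hölder's inequality,
$$|\check M(r)|^pw_p(r)\lesssim\int|G(x)|^p\langle|x|-|r|\rangle^{-N}dx.$$
Integrate in $r$. ∎

## 4 Tangencies of Spheres

For distant points $z,z'$, a small value of $\|z-z'\|_{\theta,\ell}$ means that the corresponding spheres are nearly tangent with normal $\theta$. Each sphere has about $n$ distinguishable normals. The next theorem shows that, among about $\ell$ spheres, only a power-small fraction of these normals can be used for tangencies.

**Theorem 4.1 (Tangency Bound).** *For every $m\ge2$ there is $c>0$ such that the following holds for all large $\ell$, with $H=\ell^c$. Let $Z$ be a family of $N\le H\ell$ points of $\mathbb R^{m+1}$, repetitions allowed. Let $\mathcal G$ be a family of triples $(z,z',\theta)\in Z\times Z\times\mathbb S^{m-1}$ with*
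$$|z-z'|\ge\ell/H,\qquad\|z-z'\|_{\theta,\ell}\le H.$$
*Assume that, for each member of $Z$ and each cap of radius $\ell^{-1/2}$, at most $H$ triples have this member as an end and have $\theta$ in the cap. Then $\#\mathcal G\le nN/H$.*

See Appendix A for the proof.

## 5 Characterization of Radial Multipliers

**Theorem 5.1 (Local Smoothing without Loss).** *For $m\ge2$ and $q_m<q<\infty$,*
$$\int_{\mathbb R}\int_{\mathbb R^m}|Uf(y,r)|^q\,w_q(r)\,dy\,dr\lesssim\|f\|_q^q.$$

See Appendix B for the proof. We apply (5) or (6) on cubes whose size depends only on the level under consideration, and then merge the cubes one scale at a time. By Theorem 4.1, each merger has constant exactly $1$, up to a summable error.

**Corollary 5.2.** *Let $1\le p<p_m$, and let $M$ be a distribution supported in $[1/2,2]$. Then*
$$\|\check M\|_1+\|M(|D|)\|_{L^p\to L^p}\lesssim\|\check M\|_{L^p(w_p)}.$$

*Proof.* We use $M(|D|)f=\int\check M(r)\,Uf(\cdot,r)\,dr$. For $p=1$, apply (4). For $p>1$, let $q=p'$. Then $w_p^{-q/p}=w_q$ is integrable, so Hölder's inequality bounds $\|\check M\|_1$. Hölder's inequality in $r$ and Theorem 5.1 give the operator bound on $L^q$, and duality gives it on $L^p$. ∎

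Fix $\beta\in C_c^\infty((1/2,2))$ with $\sum_{k\in\mathbb Z}\beta(2^{-k}\tau)=1$ for $\tau>0$.

**Theorem 5.3 (Radial Multiplier Theorem).** *Let $m\ge2$ and $1<p<p_m$. Every bounded measurable $M$ on $(0,\infty)$ satisfies*
$$\|M(|D|)\|_{L^p(\mathbb R^m)\to L^p(\mathbb R^m)}\approx\sup_{k\in\mathbb Z}\big\|\mathcal F^{-1}[\beta(|\cdot|)M(2^k|\cdot|)]\big\|_{L^p(\mathbb R^m)}.$$

See Appendix C for the proof.

## 6 Activation Functions that Reconstruct $L^p$

### 6.1 The Criterion

**Theorem 6.1.** *Let $m\ge2$, $1\le p<p_m$ and $\eta\in\mathcal S'(\mathbb R)$. Then $\eta$ reconstructs $L^p(\mathbb R^m)$ if and only if (1) holds for some $\psi\in\mathcal S(\mathbb R)$. If $p>1$, this is also equivalent to reconstruction of $L^{p'}(\mathbb R^m)$.*

*Proof. Necessity.* This part holds for all $1\le p\le2$. Reconstruction of $L^p$ or $L^{p'}$ implies that $S_1$ is nonzero and bounded on $L^p$. Hence $\widehat G=M(|\xi|)$ is a bounded function. It is not constant, because $G$ is a nonzero smooth function.

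Choose $\tau_0>0$ and a real $\beta_0\in C_c^\infty((\tau_0/2,2\tau_0))$ with $\beta_0M'\ne0$. Applying $S_1$ to Schwartz functions shows that the radial multipliers $\beta_0M$ and $\beta_0'M$ have kernels in $L^p$. We have
$$\beta_0M'=(\beta_0M)'-\beta_0'M,\qquad w_p(z)\langle z\rangle^{-p}=\langle z\rangle^\gamma.$$
Thus Proposition 3.2, after a dilation, gives $(\beta_0M')^\vee\in L^p(\langle z\rangle^\gamma)$. Multiply $\widehat\psi(\tau)$ by $\beta_0(|\tau|)|\tau|^{-m}$. By (9), the new $\widehat\kappa$ is a nonzero multiple of $(\beta_0M')(|\tau|)$, so (1) holds. The new $\widehat\psi$ lies in $C_c^\infty(\mathbb R\setminus\{0\})$.

*Sufficiency.* Since $\gamma>-1$, condition (1) implies that $\kappa$ is not a polynomial. Hence there are $\tau_0>0$ and $\beta_0\in C_c^\infty((\tau_0/2,2\tau_0))$ with
$$2(2\pi)^{m-1}\langle\widehat\kappa,\beta_0\tau^{-m}\rangle=1.$$
Multiply $\widehat\psi(\tau)$ by $\overline{\beta_0(|\tau|)}$. This convolves $\kappa$ with a Schwartz function and preserves (1). By (8), $\widehat G=1$ near the ball $|\xi|\le\tau_0/2$, and $\widehat G=0$ near $|\xi|\ge2\tau_0$.

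Write $M=M_0+M_1$, with $M_0(|\cdot|)\in C_c^\infty(\mathbb R^m)$ and $M_1$ supported in $[\tau_0/2,2\tau_0]$. The function $\check M_1$ is smooth. By (9), $r\check M_1(r)$ has the form $\kappa*\varphi_1+\varphi_2$ with $\varphi_1,\varphi_2\in\mathcal S$. Hence $\check M_1\in L^p(w_p)$.

By Corollary 5.2 and scaling, the operators $S_\lambda$ are uniformly bounded on $L^p$ and $L^{p'}$. If $\widehat f\in C_c^\infty$, then $S_\lambda f=f$ for large $\lambda$. Density completes the proof. ∎

**Corollary 6.2.** *Fix $1\le p<\infty$ with $p\ne2$. Then $\eta\in\mathcal S'(\mathbb R)$ reconstructs $L^p(\mathbb R^m)$ for every $m\ge2$ if and only if, for every $N$, some $\psi\in\mathcal S(\mathbb R)$ satisfies $0\not\equiv\kappa_{\psi,\eta}=O(\langle z\rangle^{-N})$.*

*Proof.* Apply the necessity argument with exponent $\min(p,p')<2$. Then $\gamma\to\infty$ as $m\to\infty$, and (1) implies pointwise decay because $\kappa$ has bounded spectrum. Conversely, sufficient decay gives (1) with $p=1$. The resulting $S_\lambda$ are uniformly bounded on $L^1$, hence on every $L^p$, and convergence follows as before. ∎

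### 6.2 Examples

**Example 6.3.** Suppose $\widehat\eta$ is smooth and nonzero on an interval in $(0,\infty)$. Taking $\widehat\psi$ supported there gives a nonzero $\kappa\in\mathcal S$. Thus the ReLU, the truncated powers and the sigmoid reconstruct every $L^p(\mathbb R^m)$ with $1\le p<\infty$.

**Example 6.4.** If $\eta$ is periodic, or if $\eta(z)=z+\sin^2z$, then every $\kappa$ is periodic. These activations reconstruct no $L^p$ with $p<p_m$. For $m=2$ and $4/3<p<2$, the function $\cos z$ satisfies (1) but does not reconstruct $L^p$, by [7]. Hence $p_2=4/3$ cannot be increased.

**Example 6.5.** Let $m=2$, $1\le p<4/3$ and $\nu\in\mathbb R$. Consider the convex activation
$$\eta(z)=\sum_{j\ge1}2^{j(3/2-1/p)}j^{-\nu}(z-2^j)_+.$$
It suffices to test $\widehat\psi\in C_c^\infty(\mathbb R\setminus\{0\})$. For such $\psi\ne0$, $\kappa$ is a sum of Schwartz bumps at $\pm2^j$, and (1) reduces to $\sum j^{-\nu p}<\infty$. Therefore $\eta$ reconstructs $L^p(\mathbb R^2)$ exactly when $\nu>1/p$.

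## 7 Concluding Remarks

For $1\le p<p_m$, condition (1) plays the role for $L^p$ reconstruction that non-polynomiality plays for density. Its sufficiency for $p>1$ rests on the lossless wave estimate, which also gives the radial multiplier conjecture in the plane.

Two questions remain open here.

1. Do Theorems 5.3 and 6.1 hold for $p_m\le p<2m/(m+1)$ when $m\ge3$? In Appendix B, the value of $q_m$ enters only through (7) and the local estimate (13).
2. Which activation functions give almost everywhere convergence? This requires a maximal estimate, which we have not proved.

## Appendix A. Proof of Theorem 4.1

Here $N=\#Z$, and exponents denoted by $C$ do not depend on $c$. Suppose $\#\mathcal G>nN/H$. For a triple with $z-z'=(y,r)$, we have
$$z-z'=r(-\theta,1)+O(H\sqrt\ell),\qquad|r|\gtrsim\ell/H.\tag{10}$$
Thus $(z,z')$ determines $\theta$ up to $O(H^2\ell^{-1/2})$, and each pair belongs to at most $H^C$ triples.

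**Case $m\ge4$.** We get $\#\mathcal G\le H^CN^2\le H^{C+1}\ell N$. Since $n\ge\ell^{3/2}$, this is a contradiction for small $c$.

**Case $m=3$.** Here $n=\ell$. At least half of the triples start at points $z$ that start at least $\ell/(2H)$ triples. Fix such a $z$.

The set of $\theta$ for which $(-\theta,1)$ is within $H^{-3}$ of a given proper subspace of $\mathbb R^4$ lies in a slab of width $O(H^{-3})$. It is covered by $O(H^{-3}\ell)$ caps, so it accounts for $O(H^{-2}\ell)$ triples at $z$. Hence at least half of the ordered quadruples of triples $(z,z_i,\theta_i)_{i=1}^4$ satisfy $|\det[(-\theta_i,1)]|\ge H^{-9}$. In total there are $\gtrsim N(\ell/H)^4$ such quadruples.

Now fix $z_1,\dots,z_4$. By (10), the matrix with rows $z-z_i$ has least singular value at least $\ell H^{-C}$. The quadratic form $|y|^2-r^2$ is $O(H^2\ell)$ at each $z-z_i$. If $z+w$ is another possible starting point, subtraction gives
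$$\ell H^{-C}|w|\lesssim H^2\ell+|w|^2.$$
So $|w|\le H^C$ or $|w|\ge\ell H^{-C}$. The possible points $z$ lie within $O(H\ell)$ of $z_1$, and therefore form at most $H^C$ clusters of diameter $H^C$. By (10) and the multiplicity assumption at $z_1$, each cluster has at most $H^C$ members. The number of quadruples is thus at most $H^CN^4\le H^{C+3}\ell^3N$, a contradiction for small $c$.

**Case $m=2$.** Put $e_1=(\theta,1)$, $e_2=(\theta^\perp,0)$ and $e_3=(0,0,1)$. For $0<\rho\le1$, let
$$\Pi_\theta^\rho:=\{z:|z\cdot e_1|\le\rho,\ |z\cdot e_2|\le\sqrt\rho,\ |z\cdot e_3|\le1\}.$$
For a finite family $Z\subset\mathbb R^3$, let $D(t)$ be the largest number of its members in a ball of radius $t$. Put
$$\Lambda(\rho):=\sup_{\rho\le t\le1}D(t)\min(\rho/t,\ \rho^{3/2}/t^2).$$

**Lemma A.1.** *For every fixed $C_0$,*
$$\sum_{z\in Z}\int_{\mathbb S^1}\#\big(Z\cap(z+C_0\Pi_\theta^\rho)\big)^{1/5}d\theta\lesssim\rho^{-\varepsilon}\Lambda(\rho)^{1/5}\#Z.$$

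*Proof.* Let $\mu=\sum_{z\in Z}\delta_z$. Take a Schwartz function $h\ge0$ with spectrum in $[-1,1]$ and with $h\ge1$ on $[-C_0-1,C_0+1]$. Put
$$\Psi_\theta(z)=\rho^{-3/2}h(z\cdot e_1/\rho)\,h(z\cdot e_2/\sqrt\rho)\,h(z\cdot e_3).$$
Since $\int(\mu*\Psi_\theta)^{6/5}=\sum_z\int\Psi_\theta(\cdot-z)(\mu*\Psi_\theta)^{1/5}$, it suffices to prove
$$\int_{\mathbb S^1}\|\mu*\Psi_\theta\|_{6/5}^{6/5}\,d\theta\lesssim\rho^{-\varepsilon}\big(\rho^{-3/2}\Lambda(\rho)\big)^{1/5}\#Z.\tag{11}$$

Write frequencies as $\xi=\sum\xi_ie_i$. The spectrum of $\Psi_\theta$ lies in $|\xi_1|\le\rho^{-1}$, $|\xi_2|\le\rho^{-1/2}$, $|\xi_3|\le1$. Decompose smoothly and dyadically in $\langle\xi_1\rangle$ and $\langle\xi_2\rangle$. For each size of $\langle\xi_1\rangle$, combine the pieces with $\langle\xi_2\rangle\lesssim\langle\xi_1\rangle^{1/2}$.

This gives $O(\log^2(2/\rho))$ symbols $\sigma_\theta$, whose kernels are bounded in $L^1$. Each has parameters $X,Y$ with
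$$1\le X\lesssim\rho^{-1},\qquad\sqrt X\lesssim Y\lesssim\min(X,\rho^{-1/2}).$$
On its support, $|\xi_1|\lesssim X$, $|\xi_2|\lesssim Y$ and $|\xi_3|\lesssim1$. Moreover, $|\xi_1|\approx X$ unless $Y\approx X$, and $|\xi_2|\approx Y$ unless $Y\approx\sqrt X$.

Divide $\mathbb S^1$ into arcs $I$ of length about $Y/X$. For fixed $\xi$, the coordinate $\xi_3$ is a trigonometric polynomial of degree one in the angle of $\theta$, with derivative $-\xi_2$. Hence $\sigma_\theta(\xi)\ne0$ for at most a fraction $O(X/Y^2)$ of $\theta\in I$. This is trivial when $Y\approx\sqrt X$. Interpolation between the resulting $L^2$ bound and the $L^1$ bound gives
$$\frac1{|I|}\int_I\|\sigma_\theta(D)g\|_{6/5}^{6/5}\,d\theta\lesssim(X/Y^2)^{1/5}\|g\|_{6/5}^{6/5}.$$

If $Y\ll X$, the supports for $\theta\in I$ lie within $O(Y^2/X)$ of the double light cone, at height about $X$, in a sector of aperture $O(Y/X)$. We may therefore replace $g$ on the right by a smooth frequency projection $g_I$ to this region. The dual of (5), with $q=6$, gives
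$$\sum_I\|g_I\|_{6/5}^{6/5}\lesssim(X/Y)^{2/5+\varepsilon}\|g\|_{6/5}^{6/5}.$$
If $Y\approx X$, the same holds with $g_I=g$. Combining the two estimates,
$$\int_{\mathbb S^1}\|\sigma_\theta(D)g\|_{6/5}^{6/5}\,d\theta\lesssim X^\varepsilon(Y/X^2)^{1/5}\|g\|_{6/5}^{6/5}.$$

Take for $g$ a smooth projection of $\mu$ to $|\xi|\lesssim X$. Then $\|g\|_1\lesssim\#Z$ and $\|g\|_\infty\lesssim X^3D(1/X)$. The last display is therefore at most a constant times $X^\varepsilon(XY\,D(1/X))^{1/5}\#Z$. Since $XY\,D(1/X)\lesssim\rho^{-3/2}\Lambda(\rho)$ and $\|\Psi_\theta\|_1\lesssim1$, we obtain (11). ∎

We return to the theorem. Divide all coordinates by $H\ell$. Every triple now satisfies $z-z'\in\Pi_\theta^{1/\ell}$ and $|z-z'|\ge H^{-2}$. We will delete points of $Z$, together with their triples. The functions $D$ and $\Lambda$ refer to the current family, and $N$ to the original one.

**Step 1: Light triples.** Fix a large $C_0$, and let $1/\ell\le\rho\le1$. Call a triple *$\rho$-light* if each of $z+C_0\Pi_\theta^\rho$ and $z'+C_0\Pi_\theta^\rho$ contains at most $H^{15}\Lambda(\rho)$ points.

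Moving $\theta$ by $\ell^{-1/2}$ only changes the constant $C_0$. The multiplicity assumption, Lemma A.1 and Markov's inequality therefore show that the number of other triples is
$$O(H^{-3}\cdot Hn\cdot\ell^\varepsilon N)=O(H^{-3/2}nN),$$
where we took $\varepsilon=c/2$.

**Step 2: Deleting heavy cubes.** For dyadic $\rho\in[\ell^{-1/2},1]$, call a dyadic $\rho$-cube *heavy* if it contains more than $H^{20}\sqrt\rho\,\Lambda(\rho)$ points. We count $\rho$-light triples with $z'$ in a heavy cube.

Fix $z$ and an arc of length $\sqrt\rho$ containing the direction $\theta_0$ of a light triple at $z$. For every triple at $z$ with direction in this arc, the cube of $z'$ lies in $z+C_0\Pi_{\theta_0}^\rho$. So at most $H^{-5}\rho^{-1/2}$ heavy cubes occur. By (10), each cube confines $\theta$ to an arc of length $O(H^2\rho)$, and hence accounts for $O(H^3\rho n)$ triples at $z$.

Summing over the $O(\rho^{-1/2})$ arcs and over $z$ gives $O(H^{-2}nN)$ triples. The same holds with the ends exchanged. We can thus delete all heavy cubes of all these sizes, losing only $o(nN/H)$ triples. Afterwards,
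$$D_{\rm new}(\rho)\lesssim H^{20}\sqrt\rho\,\Lambda_{\rm old}(\rho).$$

**Step 3: Iteration.** Suppose $D(t)\le H^CNt^\nu$ on $[\ell^{-1/2},1]$, with $0\le\nu\le2$. On the same range,
$$\Lambda(\rho)\le H^CN\rho^{\min(\nu,(\nu+1)/2)}.$$
Step 2 therefore replaces $\nu$ by $\frac12+\min(\nu,\frac{\nu+1}2)$, with a larger $C$. Starting from the trivial exponent $0$, four applications give
$$0\to\tfrac12\to1\to\tfrac32\to\tfrac74.$$
At least $nN/(2H)$ triples remain.

**Step 4: Contradiction.** We now have $D(t)\le H^CN\max(t,\ell^{-1/2})^{7/4}$ for all $t\le1$. Take $\rho=\ell^{-2/3}$. Then
$$\Lambda(\rho)\le H^CN\max(\ell^{-7/8},\rho^{11/8})\le H^{C+1}\ell^{-1/8}.$$
For each $z$, the other ends of its light triples lie in $O(\rho^{-1/2})$ planks, each with at most $H^{15}\Lambda(\rho)$ points. Hence there are at most $H^C\ell^{1/3-1/8}N=H^C\ell^{-1/24}nN$ light triples. For small $c$, this and Step 1 contradict the number of remaining triples. ∎

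## Appendix B. Proof of Theorem 5.1

In this appendix $q=q_m$. We prove the following statement.

**Level set estimate.** *Let $f\in L^2$, $\|f\|_\infty\le1$ and $A\ge2$. Let $E$ be a finite $1$-separated set of points $z=(y,r)$ with $r\ge1$ and $|Uf(z)|\ge r^{(m-1)/2}/A$. Then*
$$W:=\sum_{z\in E}r^{m-1}\lesssim A^{q+\varepsilon}\|f\|_2^2.$$

To see that this suffices, give a translate of $\mathbb Z^{m+1}$, restricted to $r\ge1$, the weights $r^{m-1}$. The map $f\mapsto r^{-(m-1)/2}Uf$ is bounded on $L^\infty$ by (4). The level set estimate gives restricted weak type at every exponent above $q$, and interpolation gives strong type. Average over translates. The range $|r|\le1$ is trivial, and $r\le-1$ follows by conjugation.

**Step 1: Wave packets.** For large $\ell$, choose real $(\theta,\ell)$-adapted functions $\alpha_\theta$, $\theta\in\Theta_\ell$, supported in the caps of radius $2\ell^{-1/2}$. Require $\sum\alpha_\theta^2\le1$, with equality on $1/4\le|\xi|\le4$. Each support lies in a box with sides comparable to $1,\ell^{-1/2},\dots,\ell^{-1/2}$. Let $\Gamma_\theta$ be the dual lattice of this box.

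A *packet* of scale $\ell$ and height $t\ge\ell$ is a pair $P=(\theta_P,\zeta_P)=(\theta,(v,t))$ with $v\in\Gamma_\theta$. Put
$$\widehat{\phi_P}(\xi)=c_mn^{1/2}\alpha_\theta(\xi)e^{-i(v\cdot\xi+t|\xi|)},\qquad d_P(x)=d_{\theta,\ell}(x;\zeta_P).$$
By Fourier series, we can choose $c_m$ so that for fixed $\ell,t$,
$$\sum_P\langle g,\phi_P\rangle\phi_P=\sum_\theta\alpha_\theta(D)^2g.$$
Thus this frame has Bessel bound $1$, and it reproduces functions with spectrum in $1/4\le|\xi|\le4$. By (3), $\|\phi_P\|_1\lesssim(t^{m-1}/n)^{1/2}$.

Put $g_0=\chi(|D|)f$ and $c_P=\langle g_0,\phi_P\rangle$. Let $\ell^{-1/2}\le s\le1$, and fix $\omega,v_0$. Consider the packets with
$$|\theta-\omega|\lesssim s,\qquad|(v-v_0)\cdot\omega|\lesssim\ell s^2,\qquad|v-v_0|\lesssim\ell s.$$
We claim that they satisfy
$$\sum|c_P|^2\lesssim\ell^{1+\varepsilon}s^2(ts)^{m-1}.\tag{12}$$
Let $T=\ell^{\varepsilon/m}$. If $d_P(x)\le T$, then $|x-v_0-t\omega|\lesssim Tts$. Expanding $|x-v_0|^2$ around $v$ also gives $\big||x-v_0|-t\big|\lesssim T\ell s^2$. These conditions define a set of measure $O(T^m\ell s^2(ts)^{m-1})$. By (3), the part of $f$ outside it contributes $O(\ell^{-N}t^{(m-1)/2})$ to each $c_P$. Bessel's inequality for the other part proves (12).

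**Step 2: The local estimate.** Let $\mathcal P$ be any finite set of packets of scale $\ell$ and height $t$. Take a Schwartz function $h$ with bounded spectrum and $|h|\ge1$ on $[-1,1]$. Put
$$V(y,r)=h\Big(\frac{r-t}\ell\Big)\sum_{P\in\mathcal P}c_P\,e^{ir|D|}\phi_P(y).$$
We claim that
$$\|V\|_q^q\lesssim\ell^\varepsilon t^{(m-1)(q/2-1)}\sum_{P\in\mathcal P}|c_P|^2.\tag{13}$$
Grouping by direction gives $V=\sum V_\theta$ as in §2.3. By (2), the term of $P$ is $O(|c_P|n^{-1/2}(1+\|z-\zeta_P\|_{\theta,\ell})^{-N})$. A plank has volume about $n\ell$.

For $m\ge3$, (5) therefore gives $\|V\|_q^q\lesssim\ell^{1+\varepsilon}\sum|c_P|^q$. Now use $|c_P|^2\lesssim t^{m-1}/n$ and $n^{q/2-1}=\ell$.

For $m=2$, fix $s,\tau$ in (6), and put $J_B=\int_B\sum_{\theta\in\tau}|V_\theta|^2$. For $\theta\in\tau$, the plank lies in a fixed dilate of the central box. Hence $J_B$ is at most $C\ell$ times a sum, with rapidly decreasing weights, of the quantities
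$$\sum_{\theta_P\in\tau,\ \zeta_P\in B'}|c_P|^2$$
over the boxes $B'$ of the tiling. By (12),
$$\sup_BJ_B\lesssim\ell^{2+\varepsilon}s^3t,\qquad\sum_BJ_B\lesssim\ell\sum_{P\in\mathcal P,\ \theta_P\in\tau}|c_P|^2.$$
Since $|B|\approx\ell^3s^3$, (6) gives (13).

**Step 3: A tree of cubes.** We choose parameters in the following order:

- $\delta>0$, sufficiently small in terms of $m$ and the constant $c$ of Theorem 4.1;
- a power of two $L\ge16$, with $L^\delta$ larger than two dimensional constants specified below;
- $\varepsilon\le\delta/4$;
- a power of two $\ell_*\approx C_*A^{2q/\delta}$, with $C_*$ sufficiently large in terms of the previous choices.

By (7), the points with $r<2L\ell_*$ contribute $O(A^q\ell_*^\varepsilon\|f\|_2^2)$ to $W$. Discard them. Sort the remaining dyadic ranges of $r$ by their index modulo $\log_2L$. Losing a constant factor in $W$, we may assume
$$E=\bigcup_{k=0}^JE_k,\qquad E_k\subset\{2\ell_k\le r<4\ell_k\},\qquad\ell_k=L^k\ell_0,\quad\ell_*\le\ell_0<L\ell_*.$$

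Take nested grids of sides $\ell_0,\dots,\ell_J$ in $\mathbb R^{m+1}$, with a common random shift. A point is within $\ell_j^{1-\delta}$ of the boundary of its $\ell_j$-cube with probability $O(\ell_j^{-\delta})$. After fixing a suitable shift and discarding at most half of $W$, points of $E$ in different $\ell_j$-cubes are at least $\ell_j^{1-\delta}$ apart, for every $j$.

A *cube of level $j$* is an $\ell_j$-cube that meets some $E_k$ with $k\ge j$. This $k$ is unique. The cube is *terminal* if $k=j$. The nonterminal cubes of level $j$ are exactly the children of the cubes of level $j+1$. At level $j$ we write
$$\ell=\ell_j,\qquad K=\ell^\delta,\qquad H=\ell^c.$$
By the choice of $\delta$, $H$ exceeds each fixed power $K^C$ that occurs below.

Let $Q$ have level $j$, and let $t$ be the height of its center. Let $\mathcal P(Q)$ consist of the packets of scale $\ell$ and height $t$ with $\|z-\zeta_P\|_{\theta_P,\ell}\le K$ for some $z\in E\cap Q$. Then $\#\mathcal P(Q)\lesssim K^mn\,\#(E\cap Q)$. Define
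$$\mathcal E_Q(g)=\sum_{P\in\mathcal P(Q)}|\langle g,\phi_P\rangle|^2,\qquad\mathcal E_j(g)=\sum_{Q\text{ of level }j}\mathcal E_Q(g).$$

At a point of $E\cap Q$, the packets outside $\mathcal P(Q)$ contribute $O(\ell^{-N}t^{(m-1)/2})$ to $Uf$, by (2). This is less than half of $|Uf|$. Therefore (13) gives
$$t^{m-1}\#(E\cap Q)\lesssim A^q\ell^\varepsilon\mathcal E_Q(g_0).$$
Summation at level $0$ yields
$$W\lesssim A^q\ell_0^\varepsilon\,\mathcal E_0(g_0).\tag{14}$$
At every level, (12) with $s=1$ and the choice of $\ell_*$ yield
$$\#(E\cap Q)\le K\ell.\tag{15}$$

**Step 4: Removing terminal packets.** A packet of $\mathcal P(Q)$ inherits the level of $Q$, and is called terminal if $Q$ is. Call a terminal packet $P$ *blocked* if there are a nonterminal packet $P'$ of the same level and a point $x$ with
$$|\theta_P-\theta_{P'}|\le4\ell^{-1/2},\qquad d_P(x)\le K,\qquad d_{P'}(x)\le K.$$
Let $\mathcal T_j$ be the family of unblocked terminal packets of level $j$, counted once for each cube.

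The terminal packets have at most three heights, and each occurs for $O(1)$ cubes. So $\mathcal T_j$ has a Bessel bound $C_1=C_1(m)\ge1$. Put $f_0=f$, and define
$$g_j=\chi(|D|)f_j,\qquad f_{j+1}=f_j-C_1^{-1}\chi(|D|)\sum_{P\in\mathcal T_j}\langle g_j,\phi_P\rangle\phi_P.$$
Expanding the square gives
$$\sum_{P\in\mathcal T_j}|\langle g_j,\phi_P\rangle|^2\le C_1\big(\|f_j\|_2^2-\|f_{j+1}\|_2^2\big).\tag{16}$$

We next control individual coefficients. Let $\widetilde\alpha_\theta$ be $(\theta,\ell_j)$-adapted and supported in the cap of radius $3\ell_j^{-1/2}$. Require it to equal $1$ over the cap of radius $2\ell_j^{-1/2}$ when $1/4\le|\xi|\le4$. Put
$$[g]_j=\max_{\theta\in\Theta_{\ell_j}}\|\widetilde\alpha_\theta(D)g\|_\infty.$$
These multipliers have kernels bounded in $L^1$. On the spectrum of $g_{j+1}$, each multiplier of level $j+1$ is supported where some multiplier of level $j$ equals $1$. Hence $[g_0]_0\le C$ and $[g_{j+1}]_{j+1}\le C[g_{j+1}]_j$.

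For terminal $P$ we have $|\langle g_j,\phi_P\rangle|\lesssim n^{1/2}[g_j]_j$. By (2),
$$\sum_{P\in\mathcal T_j}\big|\widetilde\alpha_\theta(D)\chi(|D|)^2\phi_P\big|\lesssim n^{-1/2}.$$
Thus $[g_{j+1}]_j\le C[g_j]_j$. These constants depend only on $m$, and we require $L^\delta\ge C^2$. It follows that every packet of scale $\ell_j$ and height $t$ satisfies
$$|\langle g_j,\phi_P\rangle|^2+|\langle g_{j+1},\phi_P\rangle|^2\lesssim K^2t^{m-1}/n.\tag{17}$$

Finally, let $P'$ be nonterminal, of level $j$ and height $t$. Only those $P\in\mathcal T_j$ with $|\theta_P-\theta_{P'}|\le4\ell^{-1/2}$ affect its coefficient. For these, $\max(d_P,d_{P'})>K$ everywhere. Use the geometric mean of (2) and (3) for $\phi_P$, and (3) for $\chi(|D|)^2\phi_{P'}$. This gives
$$\sum_P|\phi_P|\,\big|\chi(|D|)^2\phi_{P'}\big|\lesssim K^{-N}t^{-(m-1)/2}(1+d_{P'})^{-N}.$$
Integrating and using (17), we obtain $|\langle g_{j+1}-g_j,\phi_{P'}\rangle|\lesssim\ell^{-N}t^{(m-1)/2}$. Consequently,
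$$\sum_{Q\text{ nonterminal of level }j}\big|\mathcal E_Q(g_j)-\mathcal E_Q(g_{j+1})\big|\lesssim\ell^{-N}W.\tag{18}$$

**Step 5: Few terminal packets are blocked.** Fix a terminal cube $Q$, and call its projection to $\mathbb R^m$ its base. Let $N_Q$ be the number of spheres in $\bigcup_{k\ge j}E_k$ that pass within $C\ell$ of the base, for a large dimensional $C$. A sphere of radius $r$ is counted for $O((r/\ell)^{m-1})$ cubes, so $\sum_QN_Q\lesssim W/\ell^{m-1}$. We claim that
$$\#\{P\in\mathcal P(Q):P\text{ blocked}\}\lesssim K^{m+1}nN_Q/H.\tag{19}$$
If $N_Q>H\ell$, this follows from (15). Assume $N_Q\le H\ell$.

A blocked $P$, with $\theta=\theta_P$, supplies a point $x$, a sphere $z\in E\cap Q$, and a sphere $z'\in E$ of radius at least $2L\ell$, such that
$$d_{\theta,\ell}(x;z)+d_{\theta,\ell}(x;z')\lesssim K^2.\tag{20}$$
To check this for either packet, let $(\theta,(v,t))$ be the packet and $(y,r)$ its associated point of $E$. Put $e=x-v-t\theta$ and $\Delta=v+t\theta-y-r\theta$. Then
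$$|e|\le Kt/\sqrt\ell,\quad|e\cdot\theta|\lesssim K^2t/\ell,\quad|\Delta|\lesssim K\sqrt\ell,\quad|\Delta\cdot\theta|\le K,\quad|r-t|\le\ell.$$
Since $2t\,e\cdot\theta+|e|^2=O(Kt)$, we get
$$|x-y|^2-r^2=2r(e+\Delta)\cdot\theta+|e+\Delta|^2=O(K^2t).$$
This proves (20).

We make the two radii comparable by an inversion. Choose $o$ uniformly in the base. It lies within $c_1\ell$ of a given sphere with probability $O(c_1)$. Fix a small $c_1$, and choose $o$ so that both spheres stay $c_1\ell$ away from $o$ for at least half of the blocked packets. Keep these packets, and let $\iota$ be the inversion with center $o$ and radius $\ell$.

The image spheres have radii $O(\ell)$. Transport outward unit normals by the differential of $\iota$. Encode an image sphere as $\widetilde z=(\widetilde y,\widetilde r)$, with the sign of $\widetilde r$ chosen so that its point with transported normal $\nu$ is $\widetilde y+\widetilde r\nu$. Let $\widetilde\theta$ be the direction of $d\iota_x(\theta)$. We verify the hypotheses of Theorem 4.1 for the triples $(\widetilde z,\widetilde z',\widetilde\theta)$.

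*Tangency.* Where $|x-o|\approx\ell$, the map $\iota$ is bi-Lipschitz, and its normalized differential is an orthogonal matrix with Lipschitz constant $O(1/\ell)$. By (20), $\iota(x)=\widetilde y+\widetilde r\nu+O(K^2)$ for a unit vector $\nu=\widetilde\theta+O(K^2\ell^{-1/2})$. Therefore $\iota(x)-\widetilde y-\widetilde r\widetilde\theta$ has length $O(K^2\sqrt\ell)$, and component $O(K^4)$ along $\widetilde\theta$. The same holds for $\widetilde z'$. Subtraction gives $\|\widetilde z-\widetilde z'\|_{\widetilde\theta,\ell}\lesssim K^4$.

*Separation.* Write $z=(y,r)$. By (20), its point $x_1=y-r\theta$ is at distance at least $\ell$ from the larger sphere. For $x_2$ on that sphere,
$$|\iota(x_1)-\iota(x_2)|=\frac{\ell^2|x_1-x_2|}{|x_1-o|\,|x_2-o|}\gtrsim\ell.$$
Hence $|\widetilde z-\widetilde z'|\gtrsim\ell$.

*Multiplicity.* Fix either sphere, and a cap of radius $\ell^{-1/2}$ for $\widetilde\theta$. This determines $\iota(x)$, and hence $x$, up to $O(K^2\sqrt\ell)$. By (20), it determines $\theta$ up to $O(K^2\ell^{-1/2})$, and confines $x$ to a width $O(K^4)$ in direction $\theta$. The bounds on $e$ above, with $t\approx\ell$, then leave at most $K^C$ possible packets $P$.

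Theorem 4.1 now proves (19). Together with (17), it gives
$$\sum_{P\text{ blocked, of level }j}|\langle g_j,\phi_P\rangle|^2\lesssim K^{m+3}H^{-1}W\le K^{-1}W.\tag{21}$$

**Step 6: Merging cubes.** Let $Q$ have level $j+1$ and height $t$, and put $g=g_{j+1}$. Call a packet $P$ of a child of $Q$ *shared* if another child has a packet $P'$ with
$$|\theta_P-\theta_{P'}|\le4\ell^{-1/2},\qquad\|\zeta_P-\zeta_{P'}\|_{\theta_P,\ell}\le K.$$
A shared packet gives a triple $(z,z',\theta_P)$ with $z,z'\in E\cap Q$, $|z-z'|\ge\ell/K$ and $\|z-z'\|_{\theta_P,\ell}\lesssim K$. A given end and cap occur $O_L(K^m)$ times. By (15) at level $j+1$, Theorem 4.1 applies. So there are at most $n\,\#(E\cap Q)/H$ shared packets. By (17), their energy is $O(K^2H^{-1}t^{m-1}\#(E\cap Q))$.

Expand $g$ in the frame of scale $L\ell$ and height $t$, and put
$$g_Q=\sum_{R\in\mathcal P(Q)}\langle g,\phi_R\rangle\phi_R.$$
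The Bessel bound gives $\|g_Q\|_2^2\le\mathcal E_Q(g)$.

Let $P$ be a packet of a child, associated with $z\in E$. Let $R\notin\mathcal P(Q)$ be a packet of this frame whose spectrum meets that of $P$. Then
$$\|z-\zeta_P\|_{\theta_R,L\ell}\le C_2K,\qquad\|z-\zeta_R\|_{\theta_R,L\ell}>L^\delta K,$$
with $C_2=C_2(m)$. We require $L^\delta\ge C_2+1$, so that $\|\zeta_P-\zeta_R\|_{\theta_R,L\ell}>K$. By (2),
$$|\langle\phi_R,\phi_P\rangle|\lesssim(1+\|\zeta_P-\zeta_R\|_{\theta_R,L\ell})^{-N}.$$
Summing over such $R$, with (17) at level $j+1$, gives
$$\langle g,\phi_P\rangle=\langle g_Q,\phi_P\rangle+O(\ell^{-N}t^{(m-1)/2}).$$

The packets of one child have Bessel bound $1$. Unshared packets of different children have inner products $O(\ell^{-N})$, by (2). There are at most $\ell^C$ packets in all. Hence the unshared packets of all children together have Bessel bound $1+O(\ell^{-N})$, and
$$\sum_{P\text{ unshared}}|\langle g,\phi_P\rangle|^2\le\mathcal E_Q(g)+O(\ell^{-N}t^{m-1}).$$
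Adding the shared packets and summing over $Q$,
$$\sum_{Q'\text{ nonterminal of level }j}\mathcal E_{Q'}(g_{j+1})\le\mathcal E_{j+1}(g_{j+1})+O(K^{-1}W).\tag{22}$$

**Step 7: Summation.** By (16), (18), (21) and (22),
$$\mathcal E_j(g_j)\le\mathcal E_{j+1}(g_{j+1})+C_1\big(\|f_j\|_2^2-\|f_{j+1}\|_2^2\big)+O(\ell_j^{-\delta}W).$$
Since $\mathcal E_{J+1}=0$, summation and (14) give
$$W\lesssim A^q\ell_0^\varepsilon\big(\|f\|_2^2+\ell_0^{-\delta}W\big).$$
The last term is absorbed, by the choice of $\ell_*$. Thus $W\lesssim A^{q+2q\varepsilon/\delta}\|f\|_2^2$. Here $\delta$ is fixed and $\varepsilon$ is arbitrarily small, so the level set estimate follows. ∎

## Appendix C. Proof of Theorem 5.3

The lower bound follows by scaling and testing on $\mathcal F^{-1}[\beta(|\cdot|)]$. For the upper bound, normalize the supremum to $1$ and let $q=p'$. We combine a gain for long waves, as in [9], with a sharp function argument in the manner of [19].

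**Step 1: Long waves.** For $j\ge1$ and $|r|>2^j$, let $U_jf(y,r)$ be the root mean square of $Uf(\cdot,r)$ over the ball of radius $\sqrt m\,2^j$ about $y$. Split $f$ into its part on the shell $\big||x-y|-|r|\big|\le C2^j$ and the remainder. Plancherel's theorem for the first part and (4) for the second give
$$|r|^{-(m-1)/2}U_jf\lesssim2^{-j(m-1)/2}\|f\|_\infty.$$
By Jensen's inequality, $U_j$ also satisfies the estimate of Theorem 5.1 at any exponent between $q_m$ and $q$. Interpolation gives $\sigma>0$ with
$$\Big(\int_{|r|>2^j}\int|U_jf|^qw_q(r)\,dy\,dr\Big)^{1/q}\lesssim2^{-j\sigma}\|f\|_q.\tag{23}$$

**Step 2: Summing frequencies.** Put $M_k(\tau)=\beta(\tau)M(2^k\tau)$, $f_k=\chi(2^{-k}|D|)f$, and
$$T_k=M_k(2^{-k}|D|)=\int\check M_k(r)\,e^{ir2^{-k}|D|}\chi(2^{-k}|D|)\,dr.$$
By Proposition 3.2 and Corollary 5.2, the norms $\|\check M_k\|_{L^p(w_p)}$, $\|\check M_k\|_1$ and $\|T_k\|_{L^q\to L^q}$ are uniformly bounded.

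It suffices to bound finite sums $\sum T_kf_k$ for $f\in\mathcal S$. By the Littlewood–Paley and Fefferman–Stein inequalities [20], it suffices to bound in $L^q$ the sharp maximal function of the $\ell^2$-valued function $(T_kf_k)_k$. We use
$$\Big(\sum_k\|f_k\|_q^q\Big)^{1/q}\le\Big\|\Big(\sum_k|f_k|^2\Big)^{1/2}\Big\|_q\lesssim\|f\|_q.$$
Let $\mathcal M$ be the Hardy–Littlewood maximal operator, and let $Q\ni x$ be a dyadic cube of side $2^{-i}$.

For $k\le i$, the oscillation of $T_kf_k$ on $Q$ is $O(2^{k-i}\mathcal M(T_kf_k)(x))$. These terms contribute $O(\sup_k\mathcal M(T_kf_k)(x))$, whose $L^q$ norm is $O(\|f\|_q)$.

For $k=i+j$ with $j\ge1$, split $T_k=T_k^{\le j}+T_k^{>j}$ according to whether $|r|\le2^j$. The operator $T_k^{\le j}$ is bounded on $L^2$. By (4), its kernel is $O(2^{km}(2^k|y|)^{-N})$ for $|y|\ge2^{1-i}$. Hence
$$\frac1{|Q|}\int_Q|T_k^{\le j}f_k|^2\lesssim\int|f_k(y)|^2\,2^{im}(1+2^i|x-y|)^{-m-1}dy.$$
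These terms contribute $O\big((\mathcal M\sum_k|f_k|^2)^{1/2}(x)\big)$. Its $L^q$ norm is $O(\|f\|_q)$, because $q>2$.

For the remaining terms, let $F_{j,k}(x)$ be the root mean square of $T_k^{>j}f_k$ over the ball of radius $\sqrt m\,2^{j-k}$ about $x$. Uniformly in $Q$, they contribute at most a constant times
$$\sum_{j\ge1}\Big(\sum_kF_{j,k}(x)^q\Big)^{1/q}.$$
Scaling, Minkowski's and Hölder's inequalities in $r$, and (23) give $\|F_{j,k}\|_q\lesssim2^{-j\sigma}\|f_k\|_q$. So this contribution also has $L^q$ norm $O(\|f\|_q)$.

Thus $M(|D|)$ is bounded on $L^q$, and by duality on $L^p$. ∎
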